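# A Square-Root Law for Nested Estimation with Application to Portfolios with Many Risk Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods for nested estimation can handle many risk factors when the portfolio is split into low-dimensional parts that are observed separately. We ask what is possible when only the total loss is observed, once in each independent scenario, and the split is unknown. Suppose that the risk factors are independent and uniform, that each part depends on $d_0$ common factors and at most $k$ of $d$ other factors, and that the loss has mean-square smoothness $s\le1$ and satisfies an exponential moment condition. We prove that the minimax budget for estimating the expected excess loss at all thresholds to accuracy $\varepsilon$ is
$$\varepsilon^{-2-(d_0+k)/s}\,(1+d\,\varepsilon^{1/s})^{k/2},$$
up to powers of $\log(1/\varepsilon)$ and uniformly in $d$. Thus the first $\varepsilon^{-1/s}$ risk factors are essentially free. Beyond that point the budget grows as $d^{k/2}$, whereas the budget for learning the loss function grows as $d^k$. For Gaussian risk factors with an arbitrary known covariance matrix, under gradient and moment bounds, uniformly consistent estimation from $n$ scenarios is possible if and only if $n/d^{k/2}\to\infty$. The results concern sampling effort; our estimator is explicit but computationally expensive.

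**Keywords:** nested estimation; portfolio risk measurement; minimax rate; curse of dimensionality

## 1. Introduction

Let $X$ be a vector of risk factors at a risk horizon, let $Y$ be a simulated portfolio loss, and write $m(x)=\mathrm E[Y|X=x]$. Nested estimation is the problem of estimating $\mathrm E[g(m(X))]$ for a nonlinear function $g$. We concentrate on the hockey-stick functions, that is, on the curve
$$\alpha(t)=\mathrm E[(m(X)-t)^+],\qquad t\in\mathbb R. \tag{1}$$
This curve determines the distribution of $m(X)$. It also gives expected shortfalls, tranche prices and compound option prices.

Nested simulation draws repeated samples of $Y$ in each scenario (Gordy and Juneja 2010, Giles and Haji-Ali 2019). Its rate does not depend on the dimension, but it requires the ability to restart a simulation from a given scenario. Smoothing approaches need only independent and identically distributed (i.i.d.) pairs $(X_j,Y_j)$. They include regression (Broadie et al. 2015), kernel smoothing (Hong et al. 2017), kernel ridge regression (Wang et al. 2024) and sieve least squares (Liu et al. 2023). Their rates are stated for a fixed dimension, and fast nonparametric rates require smoothness that grows with it.

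Hong et al. (2017) asked how the dimension affects smoothing, and how to smooth with hundreds of risk factors. They observed that a portfolio is a sum of instruments, each driven by a few factors, and proposed to smooth each group of instruments separately. This uses both the list of groups and the loss of every group. In their example with 200 risk factors, it did far better at small budgets than a regression of the total loss. That experiment suggests two questions.

1. Must the decomposition be known and observed, or is it enough that one exists?
2. If only the total loss is observed, how does the best possible budget depend on the number of risk factors and the accuracy together?

To answer them, we consider independent risk factors with a known law. Each instrument may depend on $d_0$ common factors and on any $k$ of $d$ other factors, so the effective dimension is $d_e=d_0+k$. Under mean-square smoothness $s\in(0,1]$ and an exponential moment condition, Theorem 4.1 shows that the minimax budget for root mean squared error (RMSE) $\varepsilon$ is
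$$\Psi(\varepsilon,d)=\varepsilon^{-2-d_e/s}\,(1+d\,\varepsilon^{1/s})^{k/2}, \tag{2}$$
up to powers of $\log(1/\varepsilon)$. No factor of $\log d$ is lost. We assume neither sparsity nor a density for $m(X)$, and the noise may have an unknown law that varies with $X$.

The first factor in (2) is needed even for one known instrument. Hence, when $d\le\varepsilon^{-1/s}$, knowing and observing the decomposition saves at most logarithms in the worst case. For larger $d$ the budget grows as $d^{k/2}$. Learning $m$ itself takes a budget of order $d^k\varepsilon^{-2-d_e/s}$, so risk can be measured long before the portfolio can be repriced. Theorem 5.1 shows that the threshold $d^{k/2}$ also holds for Gaussian risk factors with arbitrary known correlations, although without the sharp dependence on $\varepsilon$.

The closest earlier results lie at the two ends of (2). Lepski et al. (1999) and Han et al. (2020) show that the $L^1$ norm of a function of one variable is only logarithmically easier to estimate than the function. For *linear* models in dimension $d$, budgets of order $\sqrt d$ are known for the explained variance (Kong and Valiant 2018) and for expected maxima with Gaussian covariates (Kong et al. 2020). Lee et al. (2023) treat sub-Gaussian covariates with a budget that is exponential in $1/\varepsilon$. Gayraud and Ingster (2012) study the related problem of detecting an additive signal. We know of no earlier result that gives the joint rate for a nonsmooth functional with nonparametric components and interactions.

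Our estimator targets the operator of multiplication by $m$, compressed to a space of low-frequency functions. The spectral measure of the compression is a multivariate relative of a Gaussian quadrature rule (Golub and Welsch 1969). The main work is to find a space for which this measure is both estimable and accurate, uniformly in $d$.

Section 2 gives the model and the estimator. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats risk measures, correlated factors and implementation, and Section 6 concludes. Technical proofs are in the appendix.

## 2. A Spectral Approach

### 2.1. Background

We observe $n$ i.i.d. copies $(X_j,Y_j)$ of $(X,Y)$, and the law of $X$ is known. Write $\|f\|^2=\mathrm E|f(X)|^2$ and $w(x)=\mathrm E[Y^2|X=x]$. We abbreviate $\mathrm E[f(X)]$ to $\mathrm E[f]$.

In the main model, $X=(F,U)$ is uniform on $[0,1]^{d_0}\times[0,1]^d$, where $d_0\ge0$ and $d\ge k\ge1$. For $h=1,\frac12,\frac14,\dots$, let $m_h$ be the function obtained by averaging $m$ over the dyadic hypercubes of side $h$. Fix $s\in(0,1]$.

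**Assumption 1.**

(a) $m(X)=\sum_{B\subseteq\{1,\dots,d\},\,|B|\le k}m_B(F,U^B)$ for some square-integrable functions $m_B$, where $U^B=(U^i)_{i\in B}$.

(b) $\|m-m_h\|\le h^s$ for $h=1,\frac12,\frac14,\dots$.

(c) $\mathrm E[e^{w(X)}]\le e^2$.

**Remark 1.** Part (a) covers factor models in which the $i$th market variable is a function of $(F,U^i)$ and each instrument depends on $k$ market variables. By the Poincaré inequality on a cube, $\|m-m_h\|\le h\|\nabla m\|/\pi$, so a bound on the mean-square gradient gives (b) with $s=1$. Smoothness is measured in the uniform coordinates. The constants in (b) and (c) fix the unit in which the total loss is measured.

Let $N(\varepsilon,d)$ be the least $n$ for which some estimator satisfies
$$\mathrm E\Big[\sup_{t\in\mathbb R}|\hat\alpha(t)-\alpha(t)|^2\Big]\le\varepsilon^2$$
under every law obeying Assumption 1. The estimator may use $d_0$, $k$ and $s$. The letter $C$ denotes positive constants that depend only on these three parameters.

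### 2.2. A Spectral Estimator

The construction applies to any known law of $X$. Choose finite-dimensional spaces $V\subseteq\mathcal H$ with $1\in V$, spanned by real functions with finite moments of all orders. We allow complex coefficients. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, and let $\bar m$ be the orthogonal projection of $m$ onto $V$.

Put $K(x,x')=\sum_a e_a(x)e_a(x')$, where $\{e_a\}$ is a real orthonormal basis of $V$. Then $Y_jK(X_j,\cdot)$ is an unbiased estimator of $\bar m$. Define real symmetric operators on $\mathcal H$ by
$$M_jf=\Pi\,[Y_jK(X_j,\cdot)f],\qquad Mf=\mathrm E[M_j]f=\Pi[\bar mf].$$
Let $\mu$ be the spectral measure of $M$ at the constant function $1$, so that $\int g\,d\mu=\langle1,g(M)1\rangle$. Since $M1=\bar m$, this probability measure has the same first two moments as $\bar m(X)$. We estimate its characteristic function by
$$\hat\phi(\omega)=\Big\langle 1,\Big(I+\frac{\mathrm i\omega}{n}M_n\Big)\cdots\Big(I+\frac{\mathrm i\omega}{n}M_1\Big)1\Big\rangle ,$$
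where $\langle f,g\rangle=\mathrm E[\bar fg]$. Recall that
$$x^+=\frac x2+\frac1\pi\int_0^\infty\frac{1-\cos\omega x}{\omega^2}\,d\omega=\frac x2+\frac1\pi\int_0^\infty\frac{x^2}{x^2+\eta^2}\,d\eta. \tag{3}$$
Given $\tau\in(0,1/2]$ and the sample mean $\bar Y$, we therefore set
$$\hat\alpha(t)=\frac{\bar Y-t}{2}+\frac1\pi\int_{\tau^3}^{1/\tau}\frac{1-\mathrm{Re}\,(e^{-\mathrm i\omega t}\hat\phi(\omega))}{\omega^2}\,d\omega,\qquad |t|\le1/\tau. \tag{4}$$
We put $\hat\alpha(t)=0$ for $t>1/\tau$, and $\hat\alpha(t)=\bar Y-t$ for $t<-1/\tau$.

## 3. Error Analysis

### 3.1. Analysis for General Spaces

In this subsection we assume only that $\mathrm E[Y^2]\le2$, and the constants are absolute. Write $\alpha_\mu(t)=\int(x-t)^+\mu(dx)$.

**3.1.1. Approximation Error.** For $z=t+\mathrm i\eta$ with $\eta>0$, define
$$\lambda(z)=\min_{p\in\mathcal H}\|1-(\bar m-z)p\|^2 .$$
This is an analogue of the Christoffel function in the moment problem (Akhiezer 1965).

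Let $p$ be the minimizer. Let $S$ be either multiplication by $\bar m$ on $L^2$ or the operator $M$ on $\mathcal H$, and put $e=1-(S-z)p$. Because $S$ is real and symmetric, two uses of $(S-z)^{-1}1=p+(S-z)^{-1}e$ give
$$\mathrm E[(S-z)^{-1}1]=2\mathrm E[p]-\mathrm E[(\bar m-z)p^2]+\mathrm E[e\,(S-z)^{-1}e].$$
The first two terms are the same for both choices of $S$. The last has modulus at most $\lambda(z)/\eta$ for both, because the residual for $M$ is the projection of the other residual. Hence
$$\Big|\mathrm E\Big[\frac1{\bar m-z}\Big]-\int\frac{\mu(dx)}{x-z}\Big|\le\frac{2\lambda(z)}\eta. \tag{5}$$

Now apply the second formula in (3) to $x-t$, noting that
$$\frac{(x-t)^2}{(x-t)^2+\eta^2}=1-\eta\,\mathrm{Im}\frac1{x-z}.$$
The range $\eta<\tau$ contributes at most $\tau$ to the difference between the two laws. For $|t|\le1/\tau$, the range $\eta>\tau^{-3}$ contributes at most $\tau^3\mathrm E(\bar m-t)^2\le C\tau$. We use (5) on the remaining range and obtain the following bound.

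**Proposition 3.1.** *For $|t|\le1/\tau$,*
$$|\alpha_\mu(t)-\alpha(t)|\le\|m-\bar m\|+C\tau+\int_\tau^{\tau^{-3}}\lambda(t+\mathrm i\eta)\,d\eta .$$

**3.1.2. Sampling Error.** Let $\|\cdot\|_F$ be the Frobenius norm. Let $\Lambda$ be any finite constant such that
$$\mathrm E[\mathrm{tr}(AM_1BM_1)]\le\Lambda\|A\|_F\|B\|_F \tag{6}$$
for all positive semidefinite operators $A,B$ on $\mathcal H$. Taking $A=B$ of rank one shows that $\|M\|_{\rm op}^2\le\Lambda$.

For $B\succeq0$, put $\mathcal C(B)=\mathrm E[(M_1-M)B(M_1-M)]$. Then $0\preceq\mathcal C(B)\preceq\mathrm E[M_1BM_1]$. Taking $A=\mathcal C(B)$ in (6) gives $\|\mathcal C(B)\|_F\le\Lambda\|B\|_F$.

Suppose that $n\ge(1+\Lambda)/\tau^2$ and $0<\omega\le1/\tau$. Put $b=\omega^2\Lambda/n^2\le1/n$ and $T=I+\mathrm i\omega M/n$, so that $\|T\|_{\rm op}^2\le1+b$. Let $\psi_0=1$ and $\psi_j=(I+\mathrm i\omega M_j/n)\psi_{j-1}$. As is usual for random matrix products (see Huang et al. 2022), we separate each factor into its mean and its fluctuation. The second-moment operator $B_j=\mathrm E[\psi_j\psi_j^*]$ and the covariance operator $\Gamma_j$ of $\psi_j$ satisfy
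$$B_j=TB_{j-1}T^*+\frac{\omega^2}{n^2}\mathcal C(B_{j-1}),\qquad \Gamma_j=T\Gamma_{j-1}T^*+\frac{\omega^2}{n^2}\mathcal C(B_{j-1}).$$
It follows that $\|B_j\|_F\le(1+2b)^j$ and
$$\mathrm{Var}(\hat\phi(\omega))\le\|\Gamma_n\|_F\le nb(1+2b)^n\le e^2\omega^2\tau^2 .$$

The mean of $\hat\phi(\omega)$ is $\int(1+\mathrm i\omega x/n)^n\mu(dx)$. On the support of $\mu$ we have $\omega^2x^2\le n$, and telescoping gives $|(1+\mathrm i\omega x/n)^n-e^{\mathrm i\omega x}|\le\omega^2x^2/n$. Thus $\hat\phi(\omega)$ estimates the characteristic function of $\mu$ with RMSE at most $5\omega\tau$.

The frequencies omitted from (4) contribute at most $C\tau$. Minkowski's inequality now yields the next result.

**Proposition 3.2.** *If $n\ge(1+\Lambda)/\tau^2$, then*
$$\Big(\mathrm E\sup_{|t|\le1/\tau}|\hat\alpha(t)-\alpha_\mu(t)|^2\Big)^{1/2}\le C\tau\log(1/\tau).$$

For $|t|>1/\tau$, the error $|\hat\alpha(t)-\alpha(t)|$ is at most $|\bar Y-\mathrm EY|+\tau/2$, because $\mathrm E[m^2]\le2$. So, whenever $n\ge(1+\Lambda)/\tau^2$,
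$$\Big(\mathrm E\sup_t|\hat\alpha(t)-\alpha(t)|^2\Big)^{1/2}\le\|m-\bar m\|+C\tau\log\frac1\tau+\sup_{|t|\le1/\tau}\int_\tau^{\tau^{-3}}\lambda(t+\mathrm i\eta)\,d\eta. \tag{7}$$

### 3.2. Analysis for a Decomposable Loss

We now impose Assumption 1. Let $J=2^L$ and $\tau=J^{-s}\le1/2$. A *grid function* is a function that is constant on the dyadic hypercubes of side $1/J$. We identify it with a function on $\{1,\dots,J\}^{d_0+d}$. Let $V$ consist of the grid functions of the form in Assumption 1(a). Then $\bar m=m_{1/J}$ and $\|m-\bar m\|\le\tau$.

In one coordinate, the orthonormal Haar basis consists of the constant and, for $l=1,\dots,L$, of $2^{l-1}$ functions of level $l$. Give weight $0$ to the constant and weight $2^{l-1}/J$ to each function of level $l$. The weight $\mathrm{wt}(e)$ of a tensor product $e$ is the sum of the weights of its factors. Let $\mathcal H_R$ be the span of the products of weight at most $R$, and let $\Pi_R$ be the projection onto it. Two facts are immediate.

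(H1) Every element of $\mathcal H_R$ is a sum of functions of at most $JR$ coordinates.

(H2) Multiplication by a grid function of one coordinate maps $\mathcal H_R$ into $\mathcal H_{R+1}$. Hence multiplication by an element of $V$ maps it into $\mathcal H_{R+d_e}$.

We take $\mathcal H=\mathcal H_R$ with an integer $R\ge d_e$. The next lemma controls the unknown conditional second moment. It and the resulting bound on $\Lambda$ are proved in Sections A.1 and A.2.

**Lemma 3.1.** *Let $Q=\sum_a|f_a|^2$, where each $f_a$ is a sum of grid functions of at most $D$ coordinates. Then*
$$\mathrm E[\bar m^2Q]\le\mathrm E[wQ]\le(2+D\log(9J))\,\mathrm E[Q].$$

**Proposition 3.3.** *Inequality (6) holds with $\Lambda=CLJ^{d_0}\{JLR\,(d+JLR)\}^{k/2}$.*

This has the form required by (2) if $R$ is only a power of $L$. To show that so small a space suffices, we use a random perturbation of the scenario, constructed in Section A.3. Put $c_0=2^{-d_e-1}$ and $\gamma_0=1/(16d_e+16)$.

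**Lemma 3.2.** *There is a symmetric Markov kernel $P$ on the grid with the following properties.*

*(a) $\|\bar m-P\bar m\|\le d_eL\tau$.*

*(b) For all $x$ and all $z\in\mathbb C$, a point $X'$ drawn from $P(x,\cdot)$ satisfies $|\bar m(X')-z|\ge c_0|\bar m(x)-z|$ with probability at least $c_0$.*

*(c) If $f$ is real and $|f|\le1$, then $\|(I-\Pi_j)(Pf)^r\|\le e^{-\gamma_0j/(2r)}$ for all integers $r\ge1$ and $j\ge0$.*

Fix $z=t+\mathrm i\eta$ with $|t|\le1/\tau$ and $\tau\le\eta\le\tau^{-3}$, and let $\rho=|\bar m-z|$. We seek a low-frequency approximation to $\rho^{-2}$. Plain smoothing is unsuitable, because an occasional neighbor with a very small $\rho$ can dominate the average. We use instead the neighbor with the largest $\rho$.

Let $r=20L/c_0$. Given $X$, draw $X_1',\dots,X_r'$ independently from $P(X,\cdot)$, and put $\rho_*=\max_a\rho(X_a')$. Define
$$q(x)=\mathrm E[\rho_*^{-2}|X=x]=\int_\eta^\infty2v^{-3}\big(P1_{\{\rho\le v\}}(x)\big)^r\,dv. \tag{8}$$

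We first show that $\rho^2q$ is close to $1$. Let $\vartheta(y)=\arctan((y-t)/\eta)$. For real $y,y'$,
$$\sin(\vartheta(y)-\vartheta(y'))=\frac{\eta\,(y-y')}{|y-z|\,|y'-z|}.$$
Since $|\sin u|\le|u|$ and $(X,X_1')$ is exchangeable,
$$\mathrm E\frac{(\bar m(X)-\bar m(X_1'))^2}{\rho(X)\rho(X_1')}\le\frac2\eta\,\mathrm E[(\bar m-P\bar m)\,\vartheta(\bar m)]\le\frac{\pi d_eL\tau}\eta. \tag{9}$$
As in the inequality of Kato (1972), only the conditional mean of the change in $\bar m$ enters the bound.

On the event $\rho_*\ge c_0\rho(X)$, we have
$$\Big(1-\frac{\rho(X)^2}{\rho_*^2}\Big)^2\le\frac4{c_0^3}\frac{(\rho_*-\rho(X))^2}{\rho(X)\rho_*}\le\frac4{c_0^3}\sum_{a=1}^r\frac{(\bar m(X)-\bar m(X_a'))^2}{\rho(X)\rho(X_a')} .$$
The complementary event has conditional probability at most $e^{-c_0r}\le\tau^{20}$, by Lemma 3.2(b). On that event the left side is at most $\rho(X)^4/\tau^4$, and $\mathrm E[\rho^4]\le C\tau^{-12}$. Jensen's inequality and (9) give
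$$\|1-\rho^2q\|^2\le CL^2\tau/\eta+C\tau^4. \tag{10}$$

We next remove the high frequencies of $q$. Let $q_j=(\Pi_{j+1}-\Pi_j)q$. By (8) and Lemma 3.2(c), $\|q_j\|\le\tau^{-2}e^{-\gamma_0j/(2r)}$. Two applications of Lemma 3.1, with (H1) and (H2), give
$$\|\rho^2q_j\|=\|(\bar m-z)^2q_j\|\le\Big(|z|+\sqrt{2+J(j+1+d_e)\log(9J)}\Big)^2\|q_j\|.$$
Since $|z|\le2J^3$ and $\tau^{-2}\le J^2$,
$$\|\rho^2(I-\Pi_{R-d_e})q\|\le CJ^{10}\sum_{j\ge R-d_e}(j+1)e^{-\gamma_0j/(2r)}\le CJ^{10}r^2e^{-\gamma_0R/(4r)} .$$
This is at most $C\tau^2$ if $R=C_0L^2$, for a large enough integer $C_0$ depending only on $d_e$.

By (H2), the function $p=(\bar m-\bar z)\,\Pi_{R-d_e}q$ belongs to $\mathcal H_R$, where $\bar z=t-\mathrm i\eta$. Its residual is $1-\rho^2\Pi_{R-d_e}q$. Combining the last bound with (10) proves the following.

**Proposition 3.4.** *Let $R=C_0L^2$. For $|t|\le1/\tau$ and $\tau\le\eta\le\tau^{-3}$,*
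$$\lambda(t+\mathrm i\eta)\le CL^2\tau/\eta+C\tau^4 .$$

### 3.3. The Resulting Budget

Substituting Propositions 3.3 and 3.4 into (7) gives the upper bound.

**Theorem 3.1.** *Suppose that Assumption 1 holds. Let $J=2^L$, $\tau=J^{-s}\le1/2$ and $R=C_0L^2$. If*
$$n\ge CL^{3k+1}J^{2s+d_e}(1+d/J)^{k/2},$$
*then the estimator (4) satisfies $(\mathrm E\sup_t|\hat\alpha(t)-\alpha(t)|^2)^{1/2}\le CL^3J^{-s}$.*

## 4. Lower Bounds and the Minimax Budget

We combine two standard devices: moment matching across cells (Lepski et al. 1999), and a Gaussian prior spread over many coefficients (as in Kong and Valiant 2018). The construction is used twice, with $(a,b)=(d_e,0)$ and with $(a,b)=(d_0,k)$.

Let $J$ be a large integer. Divide the range of the first $a$ coordinates of $X$ into $J^a$ cells of side $1/J$, indexed by $c$. Put $\varphi(x)=\prod_{i\le a}\sin(\pi Jx^i)$.

Let $e_1,\dots,e_D$ be all products, over $b$ distinct coordinates of $U$, of the functions $\sqrt2\cos(2\pi ju)$ and $\sqrt2\sin(2\pi ju)$ with $1\le j\le J$. They are orthonormal, $D=\binom db(2J)^b$, and $\sum_je_j^2\equiv D$. Empty products equal $1$.

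Set $\sigma=J^{-s}/(3\sqrt{d_e})$. On cell $c$, define
$$m(x)=\sigma\sqrt{v_c}\,\varphi(x)\,G_c(u),\qquad G_c=\frac1{\sqrt D}\sum_{j=1}^D\xi_{cj}e_j,\qquad Y|X=x\sim N\big(m(x),\,1-\sigma^2v_c\varphi(x)^2\big). \tag{11}$$
The $\xi_{cj}$ are independent standard normal variables. Under hypothesis $i\in\{0,1\}$, the $v_c$ are independent of them and i.i.d. with law $\nu_i$ on $[0,1]$.

Let $\ell=\lceil a\log_4J\rceil$. We choose $\nu_0,\nu_1$ with equal moments up to order $\ell$ and with
$$\int\sqrt v\,d(\nu_1-\nu_0)\ge\frac1{C(\ell+1)} .$$
If $a=0$, take the point masses at $0$ and $1$. Otherwise, Cai and Low (2011, Lemma 1), together with Bernstein's theorem on approximating $|x|$, provide two laws on $[-1,1]$ with equal moments up to order $2\ell$ whose first absolute moments differ by at least $1/(C\ell)$. We take their images under squaring.

We first check the assumptions. Part (a) of Assumption 1 holds by construction. Let $\Xi$ be the average of the $J^aD\ge J$ variables $\xi_{cj}^2$, and let
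$$\mathcal E=\Big\{\Xi\le2,\ \int e^{m(x)^2}dx\le2\Big\}.$$
The prior mean of $\int e^{m^2}dx-1$ is at most $(1-2\sigma^2)^{-1/2}-1$. Hence $\Pr(\mathcal E)\to1$ as $J\to\infty$, uniformly in $d$.

On $\mathcal E$, part (c) holds because $w\le1+m^2$. The function $m$ is continuous and piecewise smooth, and on $\mathcal E$,
$$\|m\|^2\le2\sigma^2,\qquad\|\nabla m\|^2\le8\pi^2d_eJ^2\sigma^2 . \tag{12}$$
Thus $\|m-m_h\|\le\sqrt2\,\sigma\min(1,2\sqrt{d_e}Jh)\le h^s$, which is part (b).

We next separate the hypotheses. We have $\alpha(0)=\sigma J^{-a}\sum_c\sqrt{v_c}A_c$, where $A_c$ is the average of $(\varphi G_c)^+$ over cell $c$. The $A_c$ are independent, with mean $(2/\pi)^a/\sqrt{2\pi}$ and second moment at most $1$. So the two prior means of $\alpha(0)$ differ by some $\Delta\ge\sigma/(C(\ell+1))$.

The prior variances of $\alpha(0)$ are at most $\sigma^2/J$. For $a\ge1$ this follows from independence. For $a=0$ it follows from the Gaussian Poincaré inequality, since $A_c$ is $D^{-1/2}$-Lipschitz in $\xi$. Nevertheless the hypotheses are hard to distinguish, as we prove in Section A.4.

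**Lemma 4.1.** *If $J\ge C$ and $n\le J^a\sqrt D/(32\sigma^2)$, the laws of the sample under the two hypotheses are within $5/16$ in total variation.*

For large $J$, with probability at least $0.9$ under each prior, $\mathcal E$ holds and $\alpha(0)$ is within $\Delta/4$ of its prior mean. An estimator with RMSE at most $\Delta/16$ on $\mathcal E$ would give a test whose two error probabilities sum to at most $2(0.1+1/16)<11/16$. This contradicts Lemma 4.1, and proves the following.

**Proposition 4.1.** *Let $(a,b)$ be $(d_e,0)$ or $(d_0,k)$. If $J\ge C$ and $n\le J^{2s+a}(dJ)^{b/2}/C$, every estimator of $\alpha(0)$ has RMSE at least $J^{-s}/(C\log J)$ under some law (11) for which $\mathcal E$ holds.*

Choose $J$ of order $(\varepsilon\log(1/\varepsilon))^{-1/s}$ in Proposition 4.1, and take the larger of the two budgets. Choose $J$ of order $(\varepsilon^{-1}\log^3(1/\varepsilon))^{1/s}$ in Theorem 3.1. This gives our main result.

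**Theorem 4.1.** *Fix $d_0\ge0$, $k\ge1$ and $s\in(0,1]$. There are constants $C,\varepsilon_0>0$ such that, for all $d\ge k$ and $0<\varepsilon\le\varepsilon_0$, the minimax budget under Assumption 1 satisfies*
$$\frac{\Psi(\varepsilon,d)}{\log^C(1/\varepsilon)}\le N(\varepsilon,d)\le\Psi(\varepsilon,d)\log^C(1/\varepsilon),\qquad \Psi(\varepsilon,d)=\varepsilon^{-2-d_e/s}(1+d\,\varepsilon^{1/s})^{k/2}.$$
*The lower bound already holds for estimating the single number $\alpha(0)$.*

When $(a,b)=(d_e,0)$, the portfolio (11) is one instrument on known risk factors. That part of the lower bound therefore remains valid if the groups are known and their losses are observed.

For comparison, we record the budget for learning $m$. Its exponent in $\varepsilon$ is classical (see Stone 1994). Section A.5 gives a proof that is uniform in $d$.

**Proposition 4.2.** *For $d\ge k$ and $\varepsilon\le\varepsilon_0$, the least budget for which some $\hat m$ satisfies $\mathrm E\|\hat m-m\|^2\le\varepsilon^2$ under every law obeying Assumption 1 is within a factor $C$ of $d^k\varepsilon^{-2-d_e/s}$.*

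For example, let $d_0=0$, $k=2$, $s=1$ and $d=1/\varepsilon$. Up to logarithms, the risk of one instrument and the risk of the whole portfolio both take $\varepsilon^{-4}$ scenarios. Repricing the portfolio takes $\varepsilon^{-6}$.

## 5. Portfolio Risk Measurement

### 5.1. Risk Measures

Suppose that $\hat\alpha$ has uniform RMSE $\varepsilon$. The expected shortfall at level $\beta$ equals $\inf_t\{t+\alpha(t)/(1-\beta)\}$ (Rockafellar and Uryasev 2002). Substituting $\hat\alpha$ estimates it with RMSE at most $\varepsilon/(1-\beta)$. A tranche price $\alpha(t_1)-\alpha(t_2)$ is estimated with RMSE at most $2\varepsilon$.

If $m(X)$ has a density bounded by $f_{\max}$, then $(\hat\alpha(t)-\hat\alpha(t+\sqrt\varepsilon))/\sqrt\varepsilon$ estimates $\Pr(m(X)\ge t)$ with RMSE at most $(2+f_{\max}/2)\sqrt\varepsilon$. We do not claim that this last rate is optimal.

### 5.2. Correlated Gaussian Risk Factors

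In the Black–Scholes model the log prices are Gaussian, and their correlations need not come from a few common factors. Inequality (7) applies here as well.

**Assumption 2.** $X\sim N(0,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ is known and may be singular. The function $m$ is a sum of square-integrable functions of at most $k$ coordinates. It lies in the Gaussian Sobolev space, with $\mathrm E[\nabla m^{T}\Sigma\nabla m]\le2$, and $\mathrm E[w^2]\le4$.

**Theorem 5.1.** *Fix $k\ge1$ and let $d\ge k$.*

*(a) For every $\varepsilon>0$ there is a constant $C_{\varepsilon,k}$, independent of $d$ and $\Sigma$, with the following property. If $n\ge C_{\varepsilon,k}\,d^{k/2}$, an estimator of the form (4) satisfies $\mathrm E\sup_t|\hat\alpha(t)-\alpha(t)|^2\le\varepsilon^2$ under Assumption 2.*

*(b) For every $A>0$ there is $\varepsilon_{A,k}>0$ with the following property. If $\Sigma=I$ and $n\le A\,d^{k/2}$, every estimator of $\alpha(0)$ has RMSE at least $\varepsilon_{A,k}$ under some law obeying Assumption 2.*

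The proof is in Section A.6. Thus estimation that is consistent uniformly over Assumption 2 is possible exactly when $n/d^{k/2}\to\infty$.

### 5.3. Implementation Issues

The estimator of Theorem 3.1 works with vectors in $\mathcal H_R$. By (H1), their length is at most $(1+(d_0+d)J)^{JR}$. This is polynomial in $d$ for a fixed accuracy, but the degree grows as $\varepsilon$ decreases. Our theorems therefore identify the information in the simulation output. They do not supply a practical replacement for the decomposition method.

## 6. Conclusions

For independent risk factors, a fixed number of which may be common to all instruments, we have determined up to logarithms the budget for estimating the expected excess loss from i.i.d. total losses under Assumption 1. For up to $\varepsilon^{-1/s}$ risk factors, it is enough that a decomposition exists. Beyond that, the budget grows as the square root of the number of possible groups.

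Three problems remain open: the joint rate for $s>1$, the sharp rate for loss probabilities, and an estimator that attains (2) in time polynomial in both $d$ and $1/\varepsilon$.

## Appendix

### A.1. Proof of Lemma 3.1

The first inequality is Jensen's inequality on each hypercube of the grid.

For the second, we use hypercontractivity on a uniform product space (O'Donnell 2014, Theorem 10.21). It states that a real sum $f$ of grid functions of at most $D$ coordinates satisfies $\mathrm E[f^4]\le(9J)^D(\mathrm E[f^2])^2$. Normalize $\mathrm E[Q]=1$ and split each $f_a$ into real and imaginary parts. Minkowski's inequality gives $\mathrm E[Q^2]\le(9J)^D$. The entropy inequality and Jensen's inequality then give
$$\mathrm E[wQ]\le\log\mathrm E[e^w]+\mathrm E[Q\log Q]\le2+\log\mathrm E[Q^2].\qquad\square$$

### A.2. Proof of Proposition 3.3

Fix $x'$. Let $\zeta_i(x)=J\,1\{u^i\text{ and }u'^i\text{ lie in the same interval}\}-1$, and let $Z=\sum_{i=1}^d\zeta_i$. Then
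$$K(x,x')=J^{d_0}\,1\{\text{the common factors lie in the same cell}\}\sum_{|B|\le k}\prod_{i\in B}\zeta_i .$$
By Newton's identities, the $j$th elementary symmetric polynomial in the $\zeta_i$ has modulus at most $C(|Z|+(\sum_i\zeta_i^2)^{1/2})^j$ for $j\le k$. Also $\sum_i\zeta_i^2=(J-2)Z+d(J-1)$. Therefore
$$|K(x,x')|\le CJ^{d_0}\big(|Z(x)|+J+\sqrt{dJ}\big)^k. \tag{A.1}$$

Let $f\in\mathcal H_R$ with $\|f\|=1$. Expand it in the coordinate $u^i$ as $f=f_0+\sum_e e(u^i)f_e$, where $e$ ranges over the nonconstant Haar functions. Put $\delta_i=\sum_e\mathrm{wt}(e)\|f_e\|^2$, so that $\sum_i\delta_i\le R$.

At $u'^i$, exactly one Haar function of each level is nonzero, and its square is $J\,\mathrm{wt}(e)$. Hence $g=\sum_ee(u'^i)f_e$ satisfies $\|g\|^2\le LJ\delta_i$. Moreover, $\sum_e\|f_e\|^2\le J\delta_i$. It follows that
$$|\langle f,\zeta_if\rangle|=\big|\|f_0+g\|^2-\|f\|^2\big|\le2\sqrt{LJ\delta_i}+LJ\delta_i .$$
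Summing over $i$ gives
$$\|\Pi_RZ\Pi_R\|_{\rm op}\le2\sqrt{dJLR}+JLR .$$
By (H2), $Z^kf=(\Pi_{R+k}Z\Pi_{R+k})^kf$. Since $\mathrm E[|Z|^k|f|^2]\le\|Z^kf\|$, (A.1) yields
$$\mathrm E[|K(X,x')|\,|f(X)|^2]\le\Lambda_0\|f\|^2,\qquad\Lambda_0=CJ^{d_0}\{JLR(d+JLR)\}^{k/2}, \tag{A.2}$$
for all $f\in\mathcal H_R$ and all $x'$.

Let $K_yf=\Pi_R[K(y,\cdot)f]$ and $Q(y)=\|A^{1/2}K_yB^{1/2}\|_F^2$. The left side of (6) is $\mathrm E[wQ]$. As a function of $y$, each matrix entry of $A^{1/2}K_yB^{1/2}$ belongs to $V$. Lemma 3.1 therefore gives $\mathrm E[wQ]\le CL\,\mathrm E[Q]$.

Write $A(x,x')$ and $B(x,x')$ for the integral kernels of $A$ and $B$, and let $X'$ be an independent copy of $X$. Since $\mathrm E[K(X,x)K(X,x')]=K(x,x')$,
$$\mathrm E[Q]=\mathrm E\big[\overline{A(X,X')}\,B(X,X')\,K(X,X')\big]. \tag{A.3}$$
The functions $A(\cdot,x')$ and $B(\cdot,x')$ lie in $\mathcal H_R$. The Cauchy–Schwarz inequality and (A.2) bound (A.3) by $\Lambda_0\|A\|_F\|B\|_F$. $\square$

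### A.3. Proof of Lemma 3.2

In one coordinate, let $A_l$ average over the dyadic intervals of length $2^{-l}$, and set
$$W=\frac1J\Big(A_0+\sum_{l=1}^L2^{l-1}A_l\Big).$$
This is a symmetric Markov kernel, and $We=(1-\mathrm{wt}(e))e$ for each Haar function $e$. Since $A_lA_{l'}=A_{\min(l,l')}$, we have $W^2\le2W$ entrywise.

Let $W_\theta=(1-\theta)I+\theta W$, and let $P_\theta$ be its tensor power over all coordinates. Put $\theta_0=1/(2d_e+2)$. Define $P$ as the average of $P_{|S|\theta_0}$ over the nonempty sets $S\subseteq\{1,\dots,d_e+1\}$. Below, $y$ denotes a random point with independent coordinates $y^i\sim W(x^i,\cdot)$.

*Part (a).* Each Haar product $e$ is an eigenfunction of $I-P$, with eigenvalue in $[0,\mathrm{wt}(e)]$. The function $m_{2^{-l}}-m_{2^{1-l}}$ has norm at most $2^{-(l-1)s}$, and it involves only products of weight at most $d_e2^{l-1}/J$. Therefore
$$\|\bar m-P\bar m\|\le\sum_{l=1}^L\frac{d_e}J2^{(l-1)(1-s)}\le d_eLJ^{-s}.$$

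*Part (b).* We adapt the cube identity used for self-correction of polynomials (Alon et al. 2005). Label the coordinates independently. Use the label $0$ with probability $1/2$, and each of $1,\dots,d_e+1$ with probability $\theta_0$. Let $x_S$ be $x$ with $x^i$ replaced by $y^i$ whenever the label of $i$ lies in $S$. Then $x_S\sim P_{|S|\theta_0}(x,\cdot)$.

A function of at most $d_e$ coordinates misses one of the nonzero labels. Hence
$$\sum_{S\subseteq\{1,\dots,d_e+1\}}(-1)^{|S|}(\bar m(x_S)-z)=0 .$$
So at least one of the fewer than $1/c_0$ nonempty sets $S$ satisfies $|\bar m(x_S)-z|\ge c_0|\bar m(x)-z|$. This proves (b).

*Part (c).* For a set $T$ of coordinates, let $x[T]$ be $x$ with $x^i$ replaced by $y^i$ for $i\in T$. For real $f$, define
$$D_Tf(x,y)=\sum_{A\subseteq T}(-1)^{|T\setminus A|}f(x[A]),\qquad\|f\|_{(\gamma)}^2=\max_x\sum_T\gamma^{|T|}\,\mathrm E_y[(D_Tf(x,y))^2].$$
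We prove three properties of this norm.

First, *it controls high frequencies.* The average over $x$ of the last sum is the quadratic form of the tensor power of $I+2\gamma(I-W)$. Since $1+2u\ge e^u$ on $[0,1]$,
$$\|(I-\Pi_j)f\|^2\le e^{-\gamma j}\|f\|_{(\gamma)}^2,\qquad0<\gamma\le1. \tag{A.4}$$

Second, *it behaves well under products.* The discrete Leibniz rule is
$$D_T(fg)(x,y)=\sum_{A\subseteq T}D_Af(x,y)\,D_{T\setminus A}\,g(x[A],y).$$
If $1/\gamma=1/\gamma_1+1/\gamma_2$, the Cauchy–Schwarz inequality gives
$$\gamma^{|T|}(D_T(fg))^2\le\sum_{A\subseteq T}\gamma_1^{|A|}(D_Af(x,y))^2\,\gamma_2^{|T\setminus A|}(D_{T\setminus A}\,g(x[A],y))^2 .$$
Fix $A$ and the coordinates of $y$ in $A$. Sum the factor involving $g$ over $T\supseteq A$, and average it over the remaining coordinates of $y$. The result is at most $\|g\|_{(\gamma_2)}^2$. Hence
$$\|fg\|_{(\gamma)}\le\|f\|_{(\gamma_1)}\|g\|_{(\gamma_2)}. \tag{A.5}$$

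Third, *smoothing makes it bounded.* Consider one coordinate and $0<\theta\le1/2$. Fix $x$, and put $g=(f-f(x))^2$ and $v=Wg(x)$. The variance of $f$ under $W_\theta(x,\cdot)$ is at least $\theta(1-\theta)v\ge\theta v/2$. Using $W^2\le2W$,
$$\mathrm E_y(W_\theta f(y)-W_\theta f(x))^2\le2WW_\theta g(x)+2W_\theta g(x)\le2(1+\theta)v+2\theta v\le4v .$$
Thus, for $\gamma\le\theta/8$,
$$(W_\theta f(x))^2+\gamma\,\mathrm E_y(W_\theta f(y)-W_\theta f(x))^2\le W_\theta(f^2)(x).$$
In other words, the linear map $f\mapsto\big(W_\theta f(x),\sqrt\gamma\,(W_\theta f-W_\theta f(x))\big)$ is a contraction from $L^2(W_\theta(x,\cdot))$ to $\mathbb R\oplus L^2(W(x,\cdot))$. A tensor product of Hilbert space contractions is a contraction, so $\|P_\theta f\|_{(\gamma)}\le\max|f|$.

Since $\gamma_0=\theta_0/8$, averaging over $S$ gives $\|Pf\|_{(\gamma_0)}\le1$ when $|f|\le1$. Then (A.5) gives $\|(Pf)^r\|_{(\gamma_0/r)}\le1$, and (A.4) completes the proof. $\square$

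### A.4. Proof of Lemma 4.1

Let $\kappa(u,u')=D^{-1}\sum_je_j(u)e_j(u')$. Then $\kappa(u,u)=1$, $|\kappa|\le1$, and $\mathrm E[\kappa(u,U)^2]=1/D$ for every $u$.

Condition on the scenarios. Responses in different cells are then independent. Given $v_c=v$, the responses in cell $c$ have law $N(0,I+vB_c)$. Here $B_c$ has zero diagonal and off-diagonal entries $\sigma^2\varphi(X_i)\varphi(X_{i'})\kappa(U_i,U_{i'})$.

Suppose that $\|B_c\|_F\le1/4$. The likelihood ratios $f_v$ with respect to $N(0,I)$ satisfy
$$\mathrm E_{N(0,I)}[f_vf_{v'}]=\det(I-vv'B_c^2)^{-1/2}=\sum_{j\ge0}\beta_j(vv')^j,\qquad0\le\beta_j\le\|B_c\|_F^{2j}.$$
The bound on $\beta_j$ follows by expanding the product over the eigenvalues. Because the moments match, $\int f_v\,d(\nu_1-\nu_0)$ has second moment at most $\sum_{j>\ell}16^{-j}$. The total variation distance in cell $c$ is thus at most $4^{-\ell-1}$. If every cell satisfies $\|B_c\|_F\le1/4$, the conditional distance for the whole sample is at most $J^a4^{-\ell-1}\le1/4$.

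It remains to bound the probability that some cell fails this condition. We have $\|B_c\|_F^2\le\sigma^4S_c$, where
$$S_c=\sum_{i\ne i'}1\{X_i,X_{i'}\in c\}\,\kappa(U_i,U_{i'})^2 .$$
Expand $S_c^j$ as a sum over sequences of $j$ ordered pairs. Each pair contains two, one or no indices that have not appeared earlier. There are at most $n^2$, $4jn$ and $4j^2$ choices, respectively. Bound the factors of the third kind by $1$, and integrate the others in reverse order. The first two kinds contribute at most $J^{-2a}/D$ and $J^{-a}/D$, respectively. Hence
$$\mathrm E[S_c^j]\le\big(nJ^{-a}D^{-1/2}+2j\big)^{2j}.$$
Take $j=\ell+1$. For large $J$, Markov's inequality gives
$$\Pr(\sigma^4S_c>1/16)\le(1/8+8j\sigma^2)^{2j}\le16^{-j}.$$
The union over the cells has probability at most $1/16$. The scenarios have the same law under both hypotheses, so the lemma follows. $\square$

### A.5. Proof of Proposition 4.2

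With $V$ as in Section 3.2, we have $K(x,x)=\dim V\le J^{d_0}(dJ)^k$. The estimator $n^{-1}\sum_jY_jK(X_j,\cdot)$ therefore has mean squared error at most $J^{-2s}+2J^{d_0}(dJ)^k/n$. Taking $J$ of order $\varepsilon^{-1/s}$ gives the upper bound.

For the lower bound, use (11) with $(a,b)=(d_0,k)$ and $v_c\equiv1$. Then $m$ has $D'=J^aD$ independent normal coefficients in an orthonormal system, each with variance $\beta=2^{-a}\sigma^2/D'$. The noise variance is known and at least $1/2$. By Jensen's inequality, the expected trace of the posterior covariance is at least $D'/(\beta^{-1}+2n)$. For $n\le1/(2\beta)$, this is at least $2^{-a-1}\sigma^2$.

Projecting $\hat m$ onto the ball of radius $\sqrt2\sigma$ does not increase its error on $\mathcal E$. After this projection, the complement of $\mathcal E$ contributes at most $\sigma^2\mathrm E[(4+2\Xi)1_{\mathcal E^c}]=o(\sigma^2)$ to the Bayes risk, uniformly in $d$. So the worst-case mean squared error is at least $\sigma^2/C$ for large $J$. Take $J$ of order $\varepsilon^{-1/s}$. $\square$

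### A.6. Proof of Theorem 5.1

We use three standard facts about the Wiener chaos expansion $f=\sum_jf^{[j]}$ (see Janson 1997).

- If $f$ depends only on certain coordinates of $X$, so does each $f^{[j]}$.
- $\mathrm E[\nabla f^*\Sigma\nabla f]=\sum_jj\|f^{[j]}\|^2$.
- A polynomial $f$ of degree at most $j$ satisfies $\|f\|_{L^a}\le(a-1)^{j/2}\|f\|$ for $a\ge2$.

*Part (a).* Let $V$ be spanned by the polynomials of degree at most $J$ that involve at most $k$ coordinates. Let $\mathcal H$ consist of all polynomials of degree at most $R\ge J$. Then $\dim V\le d^k(J+1)^k$, $\bar m=\sum_{j\le J}m^{[j]}$, and $\|m-\bar m\|^2\le2/J$.

With $Q$ as in Section A.2, we have $\mathrm E[wQ]\le2\|Q\|\le2\cdot3^J\,\mathrm E[Q]$. The kernels of $A$ and $B$ are polynomials of degree at most $2R$, and $\mathrm E[K(X,X')^2]=\dim V$. Hölder's inequality in (A.3) shows that we may take
$$\Lambda=2\cdot3^{J+2R}\sqrt{\dim V}.$$

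Fix $J$ and $\tau$ so that the first two terms on the right of (7) sum to at most $\varepsilon/2$. It suffices to show that $\lambda(z)\to0$ as $R\to\infty$, uniformly in $d$, $\Sigma$, $m$ and the points $z$ appearing in (7).

Let $u=1/(\bar m-z)$, and let $u_\gamma=\sum_je^{-\gamma j}u^{[j]}$ be its Ornstein–Uhlenbeck smoothing. Both are bounded by $1/\tau$, and $\|u-u_\gamma\|^2\le2\gamma\tau^{-4}$. Therefore $\|u-u_\gamma\|_{L^4}^4\le8\gamma\tau^{-6}$.

Put $a=1+e^\gamma$, and define $a'$ by $1/a+1/a'=1/2$. With $p=\Pi u_\gamma$, Hölder's inequality gives
$$\|1-(\bar m-z)p\|\le\|\bar m-z\|_{L^4}(8\gamma\tau^{-6})^{1/4}+\|\bar m-z\|_{L^{a'}}\,\tau^{-1}\sum_{j>R}e^{-\gamma j/2}.$$
The $L^4$ norm is bounded in terms of $(J,\tau)$, and the $L^{a'}$ norm in terms of $(J,\tau,\gamma)$. Choose $\gamma$ small and then $R$ large.

*Part (b).* Use (11) with $d_0=0$, $(a,b)=(0,k)$, $s=1$ and $U^i=\Phi(X^i)$, where $\Phi$ is the standard normal distribution function. On $\mathcal E$, (12) gives $\mathrm E|\nabla_xm|^2\le4\pi/9<2$. Also $\mathrm E[w^2]\le\mathrm E(1+m^2)^2\le2\mathrm E[e^{m^2}]-1\le3$. So Assumption 2 holds. Choose $J$, depending only on $A$ and $k$, so large that Proposition 4.1 applies to all $n\le A\,d^{k/2}$. $\square$
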